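# Optimal Entropy Gradients for Training Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of differential entropy (DE) such as KNIFE were designed to regularize neural networks. Their guarantees concern the value of the entropy, whereas training uses its gradient. We determine how accurately this gradient can be estimated from $N$ samples. Suppose that the encoder output has an $s$-smooth density in dimension $d\ge2$, which may vanish anywhere, and that its mean velocity under a change of parameters is $\beta$-smooth. Up to logarithmic factors, the minimax error is

$$N^{-\frac{s+\beta-1}{s+\max\{d,2\beta\}}}+N^{-1/2}$$

for all $s,\beta\ge1$, and also for $1\le s\le2$ and all $\beta\ge0$. Thus a Lipschitz density makes the entropy learnable but does not make its gradient learnable. Conversely, a twice differentiable density and a sufficiently smooth velocity give nearly parametric gradients in every dimension, although the entropy itself suffers from the curse of dimensionality. The rate is attained by a weighted sum of sample velocities, so it is compatible with backpropagation. The result also gives the minimax rate for the classical unweighted average derivative, without a lower bound on the design density.

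## 1. Introduction

Information measures enter many training objectives. Pichler et al. (2022) asked for a DE estimator that is differentiable **(R1)**, tractable **(R2)**, and able to follow a changing distribution **(R3)**. Their estimator KNIFE is the cross-entropy of a learned Gaussian mixture. They proved a confidence bound for a Parzen–Rosenblatt estimator under a Lipschitz condition, and named direct estimation of the entropy gradient as a direction for future work.

Requirement **(R1)** ensures that an estimator has a gradient. It does not ensure that this gradient is close to the true one. We therefore ask how many samples are needed to learn how a parameter update changes the entropy of a representation.

### 1.1 Contributions

1. We determine the minimax rate of entropy gradient estimation, up to logarithmic factors, in the range stated above (Theorem 2). We assume neither a positive density nor finite Fisher information.
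2. For all $s\ge1$ and $\beta\ge0$, we show that the rate $N^{-1/2}$ is attainable up to logarithms exactly when $s\ge2$, $\beta\ge1$ and $s+2\beta\ge d+2$.
3. We prove that the Lipschitz assumption of Pichler et al. (2022) does not permit uniformly consistent gradient estimation, even for a linear encoder.
4. We construct a rate-optimal estimator whose weights depend only on the encoder outputs. The same weights serve all network parameters.

### 1.2 Existing Methods and Related Works

**DE estimation.** For $s\le2$ and densities that may vanish, the minimax rate for DE is $N^{-s/(s+d)}+N^{-1/2}$ up to logarithms (Jiao et al., 2018; Han et al., 2020). Differentiable estimators include those of Schraudolph (2004), Pichler et al. (2022) and Nilsson et al. (2024). These works do not bound the error of the gradient.

**Entropy gradients.** The usual approach inserts an estimate of the score $\nabla\log p$ into a reparameterization formula (Li & Turner, 2018; Lim et al., 2020; Wen et al., 2020; Wadayama, 2025). Optimal score estimation, studied by Wibisono et al. (2024) for Lipschitz scores, suffers from the curse of dimensionality. In our setting the score need not be square integrable. To our knowledge, minimax rates for the gradient itself were not known.

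**Average derivatives.** Our target is a sum of average derivatives of regression functions. Härdle & Stoker (1989) obtain the rate $N^{-1/2}$ under high smoothness and a condition on the trimmed low-density region. Powell et al. (1989) and Newey & Stoker (1993) study weighted targets. Robins et al. (2009) prove minimax lower bounds for related functionals.

We use the influence function of Newey & Stoker (1993), double sample splitting (Newey & Robins, 2018), and minimax linear weights (Donoho, 1994; Hirshberg & Wager, 2021). Our main lower bound uses moment matching (Lepski et al., 1999; Han et al., 2020). The new steps are a substitute for the score that remains accurate near zeros of the density (Lemma 9) and a sampling inequality for low-density regions (Lemma 11).

## 2. Entropy Gradients

### 2.1 Limitations of Guarantees on the Entropy

Let $Z_\psi=\Phi_\psi(X)\in\mathbb R^d$ be the output of an encoder. It suffices to consider one scalar parameter $\psi$. At its current value, write

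$$Z=\Phi_\psi(X)\sim p,\qquad V=\partial_\psi\Phi_\psi(X),\qquad v(z)=\mathbb E[V\mid Z=z].$$

We call $v$ the *mean velocity*. The derivative of the entropy $\mathrm h(Z_\psi)$ is

$$\Gamma=-\int v\cdot\nabla p\,dz,\tag{1}$$

which equals $\mathbb E[\operatorname{div}v(Z)]$ when $v$ is Lipschitz.

This standard identity holds, for example, if $\partial_\psi\Phi_\psi$ is bounded and the densities $p_\psi(z)$ are twice continuously differentiable in $(\psi,z)$, with support in a fixed compact set. Indeed, nonnegativity gives $|\partial_\psi p|\le C\sqrt p$ locally, so $\partial_\psi\mathrm h=-\int\partial_\psi p\,\log p$. Testing against $\log(p+\epsilon)$ gives

$$\int\partial_\psi p\,\log(p+\epsilon)=\int v\cdot\nabla p\,\frac{p}{p+\epsilon},$$

and (1) follows as $\epsilon\to0$. From now on, (1) is our target. It is defined for every compactly supported Lipschitz $p$ and bounded $v$.

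KNIFE itself illustrates that accuracy of the value and accuracy of the gradient are separate questions. It minimizes

$$\widehat{\mathrm h}_{\mathrm{KNIFE}}=-\frac1N\sum_{i=1}^N\log\sum_{m=1}^Mu_m\,\mathcal N(Z_i;b_m,A_m).$$

**Proposition 1.** *Let $(u,b,A)$ be a stationary point with positive weights, computed from $Z_1,\dots,Z_N$. If $v$ is affine, backpropagation through $\widehat{\mathrm h}_{\mathrm{KNIFE}}$ gives an unbiased estimate of $\Gamma$ conditionally on the $Z_i$, however poorly the mixture fits $p$.*

*Proof.* Let $r_{im}$ be the responsibilities. Stationarity gives $u_m=N^{-1}\sum_ir_{im}$, and makes $b_m$ and $A_m$ the corresponding weighted mean and covariance. The backpropagated derivative is

$$\frac1N\sum_{i,m}r_{im}V_i^\top A_m^{-1}(Z_i-b_m)=\sum_mu_m\operatorname{tr}B_m,$$

where $B_m$ is the slope of the weighted least-squares regression of $V$ on $Z$. If $v(z)=Bz+b$, every $B_m$ has conditional mean $B$. ∎

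For general $v$, we measure regularity in Hölder norms on $\mathbb R^d$. For $\alpha>0$, the norm $\|f\|_{\mathcal H^\alpha}$ bounds all partial derivatives up to order $\lceil\alpha\rceil-1$, and the Hölder constants, with exponent $\alpha-\lceil\alpha\rceil+1$, of those of top order. Thus $\mathcal H^1$ is the bounded Lipschitz class. For $\alpha=0$ we use the supremum norm on measurable functions.

Let $\mathcal P(s,\beta,L)$ contain the laws of $(Z,V)$ for which $p$ is supported on $\mathcal X=[0,1]^d$ and

$$|V|\le1,\qquad\|p\|_{\mathcal H^s}\le L,\qquad\max_k\|v_k\|_{\mathcal H^\beta}\le L$$

for some version of $v$. Given $N$ i.i.d. pairs $(Z_i,V_i)$, the minimax risk is

$$\mathcal R_N=\inf_{\widehat\Gamma}\ \sup_{\mathcal P(s,\beta,L)}\big(\mathbb E(\widehat\Gamma-\Gamma)^2\big)^{1/2}.$$

### 2.2 Gradient Estimator

We estimate the $d$ summands of (1) separately. Fix a coordinate, write $\partial$ for the derivative in that coordinate, and let $V$ and $v$ denote the corresponding scalar components.

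Put $n=\lfloor N/6\rfloor$ and take five independent blocks of data. Block 2 has Poisson size with mean $n$, and the others have size $n$. The data suffice except with probability $e^{-cn}$. Write $P_jf$ for the sum of $f$ over block $j$, divided by $n$, and $P$ for the law of $Z$. Set

$$D=\max\{d,2\beta\},\qquad w\asymp(\log N/N)^{1/(s+D)},\qquad1/w\in\mathbb N.$$

Divide $[-1,2]^d$ into *cells* $Q$ of side $w$, and let $3Q$ be the concentric cube of side $3w$. Choose smooth functions $\chi_Q\ge0$ supported in $3Q$, with $|\nabla\chi_Q|\le C/w$, that sum to one near $\mathcal X$.

Call $Q$ *heavy* if $P_1(3Q)\ge C_0w^{s+d}$, where $C_0$ is a large constant, and *light* otherwise. With $\chi=\sum_{Q\text{ heavy}}\chi_Q$, the target splits into

$$\Gamma_{\mathrm H}=-\int v\,\partial(\chi p),\qquad\Gamma_{\mathrm L}=-\int v\,\partial\big((1-\chi)p\big).$$

**Heavy cells.** Let $\hat v_Q$ be the least-squares polynomial of degree $\max\{\lceil\beta\rceil-1,0\}$ fitted to the points of block 4 in $3Q$. Put $\hat u=\sum_{Q\text{ heavy}}\chi_Q\hat v_Q$ and

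$$\widehat\Gamma_{\mathrm H}=P_5\big[\partial\hat u-V\partial\chi+\hat\gamma\,(\chi V-\hat u)\big].\tag{2}$$

The ideal choice of $\hat\gamma$ is $-\partial p/p$. To avoid dividing by $p$, we replace the numerator by $\partial(p^2W)$, where $W$ is a smooth approximation of $1/p$. The quotient is then linear in $p$, and we estimate it by

$$\hat\gamma=-(2W\hat g+\tilde p\,\partial W).\tag{3}$$

Here $W$ is built from blocks 1 and 2, while $\tilde p$ and $\hat g$ are linear estimates of $p$ and $\partial p$ from block 3. Appendix A defines all three.

**Light cells.** If $\beta\le1$, put $\widehat\Gamma_{\mathrm L}=0$. If $\beta>1$, these cells cannot be discarded, because their total probability may far exceed the desired error. We then use $\widehat\Gamma_{\mathrm L}=\sum_i\omega_iV_i$, summed over block 4, where $\omega$ minimizes

$$|\omega|^2+\sup_{\|f\|_{\mathcal H^\beta}\le1}\Big(P_4[(1-\chi)\partial f]-\sum_i\omega_if(Z_i)\Big)^2.\tag{4}$$

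The estimator $\widehat\Gamma$ is the sum of $\widehat\Gamma_{\mathrm H}+\widehat\Gamma_{\mathrm L}$ over the coordinates. We set it to zero if a step is undefined.

**Learning step.** The estimator has the form $\sum_i\boldsymbol\omega_i\cdot V_i$, with weights that do not involve the velocities. One backward pass through $\sum_i\boldsymbol\omega_i\cdot\Phi_\psi(X_i)$, with the weights held fixed, evaluates it for all parameters.

### 2.3 Convergence Analysis

Throughout, $d\ge2$, $s\ge1$, $\beta\ge0$, and $L$ exceeds a constant $L_0(d,s)$. Define

$$r_N=N^{-\frac{s+\beta-1}{s+\max\{d,2\beta\}}}+N^{-1/2}.$$

**Theorem 2.** *Suppose that $\beta\ge1$ or $s\le2$. There is a constant $C=C(d,s,\beta,L)$ such that, for all large $N$,*

$$(\log N)^{-C}\,r_N\le\mathcal R_N\le(\log N)^C\,r_N.$$

*The upper bound is attained by $\widehat\Gamma$ clipped to $[-dL,dL]$.*

**Corollary 3.** *For any $s\ge1$ and $\beta\ge0$, the risk is $N^{-1/2}$ up to logarithmic factors if and only if*

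$$s\ge2,\qquad\beta\ge1,\qquad s+2\beta\ge d+2.$$

*If $s=1$ and $\beta=0$, then $\liminf_N\mathcal R_N>0$.*

Both statements follow from the upper bound in Theorem 4 (Appendix A) and the lower bounds in Theorem 13 (Appendix B). The three conditions in the corollary say that the three nonparametric exponents in Theorem 13 are at least $1/2$.

For $s\le2$, the gradient and the entropy have the same exponent at $\beta=1$. The gradient is harder for $\beta<1$. It is easier for $\beta>1$, unless both rates are parametric. The table gives examples, with logarithms omitted.

| Density | Mean velocity | Entropy | Gradient |
|---|---|---|---|
| $s=1$ | $\beta=0$ | $N^{-1/(d+1)}$ | not learnable |
| $s=1$ | $\beta=1$ | $N^{-1/(d+1)}$ | $N^{-1/(d+1)}$ |
| $s=1$ | $\beta\ge d/2$ | $N^{-1/(d+1)}$ | $N^{-\beta/(2\beta+1)}$ |
| $s=2$ | $\beta\ge d/2$ | $N^{-2/(d+2)}$ | $N^{-1/2}$ |

### 2.4 Estimating Entropy Changes and Mutual Information Gradients

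The following consequences hold in the range of Theorem 2.

**Entropy changes.** Suppose that (1) and the model assumptions hold along a fixed path $\psi\in[0,1]$. Integrating the clipped estimates along the path gives an estimate of $\mathrm h(Z_1)-\mathrm h(Z_0)$. By Minkowski's inequality, its risk is at most $r_N(\log N)^C$. The change can thus be estimated at a nearly parametric rate even when neither entropy can.

**Mutual information.** For a label $Y$ with finitely many values and a fixed distribution,

$$\partial_\psi\mathrm I(Z_\psi;Y)=\Gamma-\sum_y\Pr\{Y=y\}\,\Gamma_y,$$

where $\Gamma_y$ is (1) for the conditional law given $Y=y$. If the marginal and conditional laws belong to $\mathcal P(s,\beta,L)$, applying the estimator to each of them, with empirical label frequencies, gives the same upper rate.

## 3. Concluding Remarks

The accuracy available for entropy-based training depends jointly on the density of the representation and on its mean velocity. An error bound for the entropy neither implies nor is needed for a comparable bound on its gradient.

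Some questions remain open. We have not determined the logarithmic factors, or the exact exponent when both $s>2$ and $\beta<1$. Theorem 13 shows that the formula for $r_N$ fails in part of that range, namely when $s>d$ and $\beta<1$. Our estimator also requires knowledge of $(s,\beta,L)$, and we make no claim about its practical cost **(R2)**.

# Appendix

## A. Bounding the Error

Constants $c,C>0$ depend only on $d,s,\beta,L$, and $N$ is large. We write $A\lesssim B$ for $A\le C(\log N)^CB$. Integrals without a domain are over $\mathcal X$, and $\langle f,g\rangle=\int fg$. Derivatives of Lipschitz functions are taken almost everywhere.

**Theorem 4.** *If $\beta\ge1$ or $s\le2$, then uniformly over $\mathcal P(s,\beta,L)$,*

$$\mathbb E\min\{(\widehat\Gamma-\Gamma)^2,1\}\lesssim r_N^2.$$

We use three standard facts.

**(F1)** Let $P_n$ be the empirical measure of $n$ i.i.d. points, and fix a class of sets of VC dimension $k$. With probability at least $1-\delta$, all its members satisfy
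$$P(A)\le2P_n(A)+\rho,\qquad P_n(A)\le2P(A)+\rho,\qquad\rho=C\,\frac{k\log n+\log(2/\delta)}n$$
(Boucheron et al., 2005, Thm. 5.1). For a finite class, Chernoff's bound replaces $k\log n$ by the logarithm of its size.

**(F2)** For $\beta>0$, the unit ball of $\mathcal H^\beta$ has a uniform $\epsilon$-net on $\mathcal X$ of size $\exp(C\epsilon^{-d/\beta})$ (van der Vaart & Wellner, 1996, Thm. 2.7.1).

**(F3)** For a fixed degree and $\epsilon>0$, there is $c_\epsilon>0$ such that every polynomial $F$ satisfies $|F|\ge c_\epsilon\sup|F|$ on a fraction at least $1-\epsilon$ of any cube or interval, the supremum being over that set (Remez's inequality).

Define

$$\bar s=\min\{s,2\},\qquad t=w^{s/\bar s}\le w,\qquad J=\frac{w^s}{t^2}=\max\{1,w^{s-2}\},\qquad q=p+w^s.$$

The choice of $w$ gives

$$\frac{\log N}n\le Cw^{s+D}\le Cw^{s+d},\tag{5}$$

$$w^{2(s+\beta-1)}+\frac Jn+w^{2\beta-2+s+d}\lesssim r_N^2.\tag{6}$$

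For the second term in (6), use $w^{s-2}/n\le Cw^{2s+D-2}$. The third term is at most the first if $s\le d$. Otherwise $s>2$, so $\beta\ge1$ and $2\beta-2+d\ge D$. The term is then at most $w^{s+D}\lesssim1/N$.

**Lemma 5.** *The following bounds hold.*

*(a) $|\nabla q|\le Cq/t$ and $|\nabla q|^2\le CJq$. In particular, $q$ varies by a bounded factor on balls of radius $t$. Also, $\sup_{B(x,w)}p\le Cw^{2-s}Jq(x)$.*

*(b) For $f=1/q$ and $|z|\le t$, we have $|f(x+z)-f(x)-\nabla f(x)\cdot z|\le Cw^s/q(x)^2$.*

*(c) $\sup_{3Q}(p+w|\nabla p|)\le C\big(w^{-d}P(3Q)+w^s\big)$.*

*Proof.* Taylor's formula gives $p(x+z)=p(x)+\nabla p(x)\cdot z+O(|z|^{\bar s})$. Since $p\ge0$, we get $r|\nabla p|\le p+Cr^{\bar s}$ for every $r>0$. Taking $r=q^{1/\bar s}$ yields Glaeser's inequality $|\nabla q|\le Cq^{1-1/\bar s}$. The first two bounds in (a) follow from $q\ge t^{\bar s}$. The last follows from $p(x+z)\le2p(x)+C|z|^{\bar s}$.

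For (b), put $\delta=q(x+z)-q(x)$. Then $\delta=\nabla q(x)\cdot z+O(w^s)$ and $\delta^2\le Ct^2Jq(x)=Cw^sq(x)$. Insert these bounds into

$$f(x+z)-f(x)=-\frac\delta{q(x)^2}+\frac{\delta^2}{q(x)^2q(x+z)}.$$

For (c), apply equivalence of norms to the Taylor polynomial of $p$, after rescaling $3Q$. ∎

Let $\mathcal F$ be the space of polynomials of degree less than $s$, and let $k=\dim\mathcal F$. We first construct an upper envelope of $q$ that is tight outside a set of small mass.

**Lemma 6.** *Block 1 determines a function $U$, equal to a member of $\mathcal F$ on each cell, such that the following holds with probability at least $1-1/N$. We have $q\le U\le C$, and every cell $Q$ contains a set $A_Q$ with*

$$U\le C_1q\ \text{ on }Q\setminus A_Q,\qquad\int_{A_Q}U\le Cw^{s+d}.$$

*Moreover, heavy cells satisfy $P(3Q)\ge C_0w^{s+d}/4$, and light cells satisfy $p+w|\nabla p|\le Cw^s$ on $3Q$.*

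*Proof.* Let $\mathcal A_Q$ be the class of sets $Q\cap\{F>0\}$ with $F\in\mathcal F$. Its VC dimension is at most $k$. By (5) and a union bound, (F1) holds with $\rho=Cw^{s+d}$ for all these classes and all cubes $3Q$. The last assertion follows from this and Lemma 5(c).

Taylor approximation provides $F_Q\in\mathcal F$ with $q\le F_Q\le q+Cw^s$ on $Q$. For a large constant $C_2$, it belongs to

$$\mathcal K_Q=\Big\{F\in\mathcal F:\ F\ge0\text{ on }Q,\ \ \int_AF\le2P_1(A)+C_2w^{s+d}\ \text{ for all }A\in\mathcal A_Q\Big\}.$$

This set is compact and has nonempty interior. Choose $F_1,\dots,F_k\in\mathcal K_Q$ with maximal absolute determinant, that is, a barycentric spanner (Awerbuch & Kleinberg, 2008). Put $U=\sum_jF_j$ on $Q$. By Cramer's rule, each member of $\mathcal K_Q$ is a combination of the $F_j$ with coefficients in $[-1,1]$. Hence $q\le F_Q\le U$.

For every $A\in\mathcal A_Q$,

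$$\int_AU\le4kP(A)+Cw^{s+d}.$$

Taking $A=Q$ and using equivalence of norms gives $U\le C$. For $A_Q=Q\cap\{U>8kF_Q\}$, the first term on the right is at most half the left side. This proves the bound on $\int_{A_Q}U$. Outside $A_Q$ we have $U\le8kF_Q\le C_1q$. ∎

From now on we condition on block 1 and assume the conclusions of Lemma 6.

Given a measurable partition of the cells, let $\Pi$ be the orthogonal projection in $L^2(dx)$ onto functions that agree with a member of $\mathcal F$ on each piece. Write $\Pi(x,y)$ for its kernel. The associated *projection estimate* from an independent block $j$ is $x\mapsto P_j\Pi(x,\cdot)$. Its mean is $\Pi p$.

**Lemma 7.** *Suppose that $q\le CU'$, that each cell has $\lesssim1$ pieces, and that $U'$ varies by at most a factor of two on each piece. Then the projection estimate $\hat p$ satisfies, for each piece $S$ and cell $Q$,*

$$\int_S|\Pi p-p|\le Cw^s|S|,\qquad\mathbb E\int_Q\frac{(\hat p-p)^2}{U'}\lesssim w^{s+d}.$$

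*Proof.* Comparison with a Taylor polynomial gives $\int_S(\Pi p-p)^2\le Cw^{2s}|S|$, which implies the first bound. Also,

$$\int_S\operatorname{Var}\hat p\le\frac1n\int_S\Pi(y,y)p(y)\,dy\le\frac kn\sup_Sp.$$

Divide both estimates by $\inf_SU'$, sum over the pieces, and use (5) and $U'\ge cw^s$. ∎

We can now define $W$. Split each cell according to $\lfloor\log_2U\rfloor$, which gives $O(\log N)$ pieces. Let $\hat p$ be the projection estimate from block 2. Let $1/W_0$ equal $\hat p+w^s$ clipped to the interval $[U/(2C_1),2U]$.

Fix a smooth even probability density $\kappa$ supported in the open unit ball, and write $\kappa_t=t^{-d}\kappa(\cdot/t)$. Put

$$W=\kappa_t*W_0,\qquad U_-(x)=\inf_{B(x,t)}U,\qquad a=U_-|\partial W|,\qquad G=W-\frac1q.$$

We use the pointwise notation $|f|_t=|f|+t|\partial f|$.

**Lemma 8.** *On $\mathcal X$ we have $q\le CU_-$, $W\le C/U_-$ and $a\le C/t$. Furthermore, $\int a\lesssim1/w$, and each cell $Q\subset\mathcal X$ satisfies*

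$$\int_Qq^2|\mathbb EG|_t+\mathbb E\int_Qq^3|G|_t^2\lesssim w^{s+d}.\tag{7}$$

*Proof.* The three pointwise bounds follow from Lemma 5(a), $q\le U$, and $W_0\le C/U$.

On a coordinate line within a cell, $1/W_0$ is piecewise polynomial with $O(\log N)$ monotone pieces. Its logarithm ranges over an interval of length $O(\log N)$. Thus the measure $\partial\log W_0$, including its jumps, has total variation $O(w^{-1}\log^2N)$.

On $B(x,t)$ we have $W_0\le C/U_-(x)$, so $|\partial W_0|\le C|\partial\log W_0|/U_-(x)$ as measures on that ball. Consequently $a\le C\kappa_t*|\partial\log W_0|$, which bounds $\int a$.

To prove (7), put $y=1-qW_0$ and $\Delta=(\hat p-p)/q$. Everywhere, $|y|\le C$. Outside $A_Q$, clipping is inactive when $|\Delta|\le1/2$, and then $y=\Delta/(1+\Delta)$. Hence, outside $A_Q$ and for every value of $\Delta$,

$$y^2+|y-\Delta|\le C\Delta^2.$$

There $q\asymp U$, so Lemma 7 applies. On $A_Q$ we use Lemma 6. Together these give

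$$\int_Qq\,\big(\mathbb Ey^2+|\mathbb Ey|\big)\lesssim w^{s+d}.\tag{8}$$

Now $G=(\kappa_t*q^{-1}-q^{-1})-\kappa_t*(y/q)$. Convolution with $\kappa_t$ preserves affine functions. By Lemma 5(a,b), therefore,

$$|G|_t(x)\le\frac{Cw^s}{q(x)^2}+\frac C{q(x)\,t^d}\int_{B(x,t)}|y|.$$

The same inequality holds with $\mathbb EG$ and $\mathbb Ey$ in place of $G$ and $y$. Integrate, using Jensen's inequality, the comparability of $q$ on $B(x,t)$, and (8). This proves (7). ∎

We complete the definition (3). Split each cell in $\mathcal X$ according to $\lfloor\log_2U_-\rfloor$ and $\lfloor\log_2(1+a)\rfloor$. Let $\tilde p$ be the projection estimate from block 3, and let $\Pi$ now refer to this partition. Lemma 7 applies with $U'=U_-$.

Let $\hat g(x)=P_3[(\partial K_w)(x-\cdot)]$, where $K$ is a smooth kernel supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. By (5) and Lemma 5(a),

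$$|\mathbb E\hat g-\partial p|\le Cw^{s-1},\qquad\operatorname{Var}\hat g(x)\le\frac{C\sup_{B(x,w)}p}{nw^{d+2}}\le CJq(x).\tag{9}$$

**Lemma 9.** *We have $\partial p+p\hat\gamma=R_0+\partial R_1$, where $R_0$ and $R_1$ vanish outside $\mathcal X$ and satisfy the following.*

*(a) $\mathbb E\int p\hat\gamma^2+\mathbb E\int R_0^2/q\lesssim J$.*

*(b) For every fixed bounded function $e$,*
$$\mathbb E\langle R_0,e\rangle^2\lesssim\Big(w^{2s-2}+\frac1{nw^2}\Big)\|e\|_\infty^2.$$

*(c) $\int|\mathbb ER_1|_t\lesssim w^s$ and $\mathbb E\int_Q|R_1|_t^2/q\lesssim w^{s+d}$. On $Q$, the function $R_1$ depends only on the points of block 2 in $3Q$.*

*Proof.* The identity holds with

$$R_1=p-p^2W=\frac{w^sp}q-p^2G,\qquad R_0=-2pW(\hat g-\partial p)-p\,(\tilde p-p)\,\partial W.$$

Lemma 5(a) gives $|R_1|_t\le C(w^s+q^2|G|_t)$, and the same bound with $\mathbb ER_1$ and $\mathbb EG$. Thus (7) proves the estimates in (c). Locality follows from $t\le w$.

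For (a), Lemma 5(a) and (7) first give

$$\mathbb E\int q^3|\partial W|^2\le2\int\frac{|\partial q|^2}q+\frac2{t^2}\,\mathbb E\int q^3|G|_t^2\lesssim J.\tag{10}$$

By Lemma 8, $pW^2\le C/q$ and $p|\partial W|^2\le C/(t^2U_-)$. Hence (9) and Lemma 7 yield

$$\mathbb E\int_{\{p>0\}}\frac{R_0^2}p\lesssim\int\frac{w^{2s-2}+Jq}q+\frac{w^s}{t^2}\le CJ.$$

Since $\hat\gamma=-2W\partial p-p\,\partial W+R_0/p$ on $\{p>0\}$, part (a) follows from this, (10) and Lemma 5(a).

For (b), assume $\|e\|_\infty\le1$ and condition on block 2. We have $pW\le C$ and $p|\partial W|\le Ca$, and $1+a$ varies by at most a factor of two on each piece. Therefore the conditional mean of $\langle R_0,e\rangle$ is bounded in absolute value by

$$Cw^{s-1}+C\int a|\Pi p-p|\le Cw^{s-1}+Cw^s\int(1+a)\lesssim w^{s-1}.$$

The term involving $\hat g$ is an empirical mean of a function bounded by $C/w$, so its variance is at most $C/(nw^2)$. The term involving $\tilde p$ is $P_3[\Pi(pe\,\partial W)]$. Since $\Pi$ is an $L^2$ contraction on each piece, its variance is at most

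$$\frac Cn\int U_-\,p^2|\partial W|^2.$$

Outside the sets $A_Q$, use $U_-\le Cq$ and (10). On their union, use $p|\partial W|\le C/t$ and $\sum_Q\int_{A_Q}U\le Cw^s$. The expected variance is thus $\lesssim J/n\le1/(nw^2)$. ∎

**Lemma 10.** *Outside an event of probability at most $1/N$, determined by the locations in block 4, the conditional mean squared error of $\widehat\Gamma_{\mathrm H}$ is $\lesssim r_N^2$.*

*Proof.* **Local regression.** If $Q$ is heavy, Lemmas 5(c) and 6 bound the conditional density of $Z$ on $3Q$ by $Cw^{-d}$. By (F3), polynomials of the degree used for $\hat v_Q$ satisfy

$$P(F^21_{3Q})\ge cP(3Q)\sup_{3Q}F^2.$$

The constant does not deteriorate as $C_0$ increases, while $nP(3Q)\ge cC_0\log N$. Apply Bernstein's inequality to the entries of the Gram matrices of rescaled monomials. For large $C_0$, with probability at least $1-1/N$, all heavy cells satisfy

$$P_4(F^21_{3Q})\ge\tfrac c2P(3Q)\sup_{3Q}F^2,\qquad P_4(3Q)\le2P(3Q).$$

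Condition on such locations, and write $\hat v_Q=\bar v_Q+\xi_Q$, where $\bar v_Q$ is the conditional mean. Least squares is a projection of bounded rank in the empirical norm. Applying it to the Taylor remainder of $v$, and then to the noise, gives

$$\sup_{3Q}|\bar v_Q-v|\le Cw^\beta,\qquad\mathbb E\sup_{3Q}\big(|\xi_Q|+w|\partial\xi_Q|\big)^2\le\frac C{nP(3Q)}.\tag{11}$$

If $\beta\ge1$, it also gives $|\partial(\bar v_Q-v)|\le Cw^{\beta-1}$ on $3Q$. The $\xi_Q$ are centered, and are independent for disjoint cubes $3Q$.

Put $e=\sum_Q\chi_Q(v-\bar v_Q)$ and $\xi=\sum_Q\chi_Q\xi_Q$, with sums over heavy cells. Then $\chi v-\hat u=e-\xi$ and $|e|\le Cw^\beta$. If $\beta\ge1$, then also $|\partial e|\le Cw^{\beta-1}$. Integration by parts shows that the mean of (2) over block 5 is

$$\Gamma_{\mathrm H}+\langle\partial p+p\hat\gamma,\ \chi v-\hat u\rangle=\Gamma_{\mathrm H}+\langle R_0+\partial R_1,\ e-\xi\rangle.$$

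**Terms involving $e$.** Lemma 9(b), (5) and (6) give $\mathbb E\langle R_0,e\rangle^2\lesssim r_N^2$.

Write $\langle\partial R_1,e\rangle=\sum_QT_Q$. If $\beta\ge1$, take $T_Q=-\int_QR_1\partial e$. If $\beta<1$, then $s\le2$ and $t=w$, and we take $T_Q=\int_Qe\,\partial R_1$. In both cases $T_Q$ is a fixed linear functional of $R_1$, with

$$|T_Q|\le Cw^{\beta-1}\int_Q|R_1|_t.$$

Applying this functional to $\mathbb ER_1$ and using Lemma 9(c) gives $\sum_Q|\mathbb ET_Q|\lesssim w^{s+\beta-1}$. Block 2 is a Poisson process, so each $T_Q$ is independent of all but boundedly many others. By Cauchy–Schwarz and Lemma 9(c),

$$\operatorname{Var}\sum_QT_Q\le C\sum_Q\mathbb ET_Q^2\lesssim w^{2\beta-2+s+d}\sum_Q\int_Qq\lesssim r_N^2.$$

**Terms involving $\xi$.** Heavy cells satisfy $\int_{3Q}q\le CP(3Q)$. Integrating by parts, and using (11), local independence and Cauchy–Schwarz, we obtain

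$$\begin{aligned}\mathbb E\langle R_0+\partial R_1,\xi\rangle^2&\le C\sum_{Q\text{ heavy}}\frac{\mathbb E\big(\int_{3Q}(|R_0|+|R_1|/w)\big)^2}{nP(3Q)}\\&\le\frac Cn\,\mathbb E\int\frac{R_0^2+R_1^2/w^2}q\lesssim\frac Jn.\end{aligned}$$

**Variance from block 5.** On $\mathcal X$, the derivative $\partial\chi$ vanishes outside the enlarged light cells. Hence $\int p|\partial\chi|^2\le Cw^{s-2}$. We have $|\partial\bar v_Q|\le C$, because $\bar v_Q$ is constant when $\beta\le1$ and its derivative approximates $\partial v$ otherwise. Thus

$$|\partial\hat u|\le C(1+|\partial\chi|+w^{\beta-1})+|\partial\xi|.$$

By (11), $\mathbb E\int p|\partial\xi|^2\le C/(nw^{d+2})\le Cw^{s-2}$, and $\mathbb E\hat u(x)^2\le C$ for every $x$. Finally, $\hat u$ is independent of $\hat\gamma$. Lemma 9(a) therefore bounds the expected variance of (2) over block 5 by $\lesssim(J+w^{2\beta-2})/n\lesssim r_N^2$. ∎

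In light regions, the data may be sparse or concentrated near a hypersurface, so local regression can be ill-conditioned. The next lemma controls derivatives there without a condition on that geometry.

**Lemma 11.** *Let $\beta>1$. With probability at least $1-1/N$ over the locations in block 4, every $f$ with $\|f\|_{\mathcal H^\beta}\le1$ and $\sum_if(Z_i)^2\le1$ satisfies*

$$\int\min\{p,w^s\}\,|\partial f|\le Cw^{s+\beta-1}.$$

*Proof.* Consider the levels $\tau=2^jw^\beta\le1$, $j\ge0$, and put $H=\tau^{1/\beta}$. Divide each line segment of $\mathcal X$ in the direction of $\partial$ into $\lceil1/H\rceil$ equal intervals $I$.

On $I$, a Taylor polynomial $F$ satisfies $|f-F|\le C\tau$ and $|\partial f-F'|\le C\tau/H$. Since $F$ has boundedly many monotone pieces,

$$\int_{I\cap\{|f|\le2\tau\}}|\partial f|\le C\tau.\tag{12}$$

At the lowest level, (12) shows that $\{|f|\le w^\beta\}$ contributes at most $Cw^{s+\beta-1}$.

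Suppose next that $x\in I$ and $|f(x)|\ge\tau$. Take a subinterval of $I$ that contains $x$ and has length $c\min\{H,p(x)^{1/s}\}$. Apply (F3), with $\epsilon=1/4$, to the Taylor polynomials of $f$ and $p$ at $x$. If $c$ is small enough, the remainders are at most half the resulting lower bounds. Thus, on at least half of the subinterval, both $|f|\ge c_1\tau$ and $p\ge c_1p(x)$.

With $\mu_I=\int_Ip\,1\{|f|\ge c_1\tau\}$, this gives $\mu_I\ge c\,p(x)\min\{H,p(x)^{1/s}\}$, and therefore

$$p(x)\le C\big(\mu_I/H+\mu_I^{s/(s+1)}\big).$$

Combine this with (12), sum over the intervals, and integrate over the lines. With $\mu=P\{|f|\ge c_1\tau\}$, Jensen's inequality gives

$$\int_{\{\tau\le|f|\le2\tau\}}p|\partial f|\le CH^{\beta-1}\big(\mu+(\mu H)^{s/(s+1)}\big).\tag{13}$$

It remains to bound $\mu$ uniformly in $f$. By (F2), there is a $c_1\tau/4$-net of size $\exp(CH^{-d})$. Apply (F1) to the sets $\{|g|\ge3c_1\tau/4\}$, with $g$ in the net, at all $O(\log N)$ levels. With the required probability,

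$$\mu\le2P_4\{|f|\ge c_1\tau/2\}+\frac{C(H^{-d}+\log N)}n\le\frac{C(H^{-2\beta}+H^{-d}+\log N)}n.$$

Write $b=H/w\ge1$. By (5), $\mu\le Cw^sb^{-D}$. Since $s\ge1$ and $D\ge2\beta$, the right side of (13) is at most

$$Cw^{s+\beta-1}\Big(b^{\beta-1-D}+b^{\beta-1-(D-1)\frac s{s+1}}\Big)\le Cw^{s+\beta-1}b^{-1/2}.$$

The sum over the levels is geometric. ∎

**Lemma 12.** *There is an event $\mathcal G$ of probability at least $1-1/N$ such that $\mathbb E[(\widehat\Gamma_{\mathrm L}-\Gamma_{\mathrm L})^21_{\mathcal G}]\lesssim r_N^2$.*

*Proof.* Put $\pi=(1-\chi)p$. Lemma 6 gives $\pi\le C\min\{p,w^s\}$ and $|\partial\pi|\le Cw^{s-1}$.

**Case $\beta\le1$.** Smoothing $v$ at scale $w$ gives

$$|\Gamma_{\mathrm L}|\le\|v-\kappa_w*v\|_\infty\|\partial\pi\|_1+\|\partial(\kappa_w*v)\|_\infty\|\pi\|_1\le Cw^{s+\beta-1}.$$

**Case $\beta>1$.** Let $\Lambda f=\int\pi\,\partial f$, so that $\Gamma_{\mathrm L}=\Lambda v$. Embed $\mathcal H^\beta$ into $\mathcal H^\beta\times\mathbb R^n$ by $f\mapsto(f,(f(Z_i))_i)$. Equip the product with the maximum of the Hölder and Euclidean norms.

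On the event $\mathcal G$ of Lemma 11, $\Lambda$ has norm at most $Cw^{s+\beta-1}$ on this subspace. The Hahn–Banach theorem gives $\omega^*\in\mathbb R^n$ with

$$|\omega^*|+\sup_{\|f\|_{\mathcal H^\beta}\le1}\Big|\Lambda f-\sum_i\omega_i^*f(Z_i)\Big|\le Cw^{s+\beta-1}.$$

Let

$$\Xi=\sup_{\|f\|_{\mathcal H^\beta}\le1}\big|(P_4-P)[(1-\chi)\partial f]\big|.$$

Comparison with $\omega^*$ bounds the minimum of (4) by $C(w^{s+\beta-1}+\Xi)^2$. Given the locations, $\widehat\Gamma_{\mathrm L}$ has variance at most $|\omega|^2$. Its bias is at most $L$ times the sum of $\Xi$ and the square root of that minimum. It thus suffices to prove $\mathbb E\Xi^2\lesssim r_N^2$.

Approximate $\partial f$ by piecewise Taylor polynomials on dyadic cubes of side $H\in[w,1]$, and telescope over $H$. The final remainder is $O(w^{\beta-1})$. Since $P(1-\chi)\le Cw^s$ and $\mathbb E[P_4(1-\chi)]^2\le Cw^{2s}$, it contributes $O(w^{s+\beta-1})$ to the $L^2$ norm of $\Xi$.

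On a cube of side $H$, each increment is a combination of boundedly many rescaled monomials, with coefficients $O(H^{\beta-1})$. The empirical mean of such a monomial, restricted to the cube and multiplied by $1-\chi$, has standard deviation at most $C(w^sH^d/n)^{1/2}$. Summing over the $H^{-d}$ cubes, scale $H$ contributes at most

$$CH^{\beta-1-d/2}(w^s/n)^{1/2}.$$

This expression is monotone in $H$. It is at most $Cw^{s+\beta-1}$ at $H=w$, by (5), and at most $Cn^{-1/2}$ at $H=1$. There are $O(\log N)$ scales. ∎

*Proof of Theorem 4.* The exceptional events in Lemmas 6, 10 and 12, and the event that block 2 exhausts the data, have total probability $O(1/N)$. They contribute $O(1/N)$ to the truncated loss. Lemmas 10 and 12 bound the remaining contribution of each coordinate. Summing over the coordinates proves the claim. ∎

Since $|\Gamma|\le dL$, clipping turns Theorem 4 into the upper bound of Theorem 2.

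## B. Bounding the Error from Below

**Theorem 13.** *For all $s\ge1$, $\beta\ge0$ and large $N$,*

$$\mathcal R_N\ge c\Big(N^{-1/2}+N^{-\frac{s+\beta-1}{s+2\beta}}+(\log N)^{-C}N^{-\frac{s+\beta-1}{s+d}}+N^{-\frac{s+\beta-1}{2s}}\Big).$$

*This remains true when the learner observes the inputs $X_i$ and the encoder is known and linear.*

In all the examples below, $p$ and $v=v_1e_1$ are infinitely differentiable, $|v_1|\le1/2$, and $V=\pm e_1$ with conditional probabilities $(1\pm v_1(Z))/2$. Take $X=(Z,V)$ and $\Phi_\psi(X)=Z+\psi V$. Observing $X$ is then the same as observing $(Z,V)$. The density of $\Phi_\psi(X)$ is smooth in $(\psi,z)$, so $\Gamma$ is its entropy derivative at $\psi=0$.

**Lemma 14.** *For every large integer $K$, there is a random pair $(\vartheta,\sigma)\in[K^{-3},1]\times\{\pm1\}$ with*

$$\mathbb E[\sigma\vartheta^j]=0\quad(0\le j\le K),\qquad\mathbb E[\sigma\log\vartheta]\ge1.$$

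*Proof.* Suppose that a polynomial $F$ of degree at most $K$ approximates $\log$ within $1$ on $[K^{-3},1]$. Markov's polynomial inequality gives $|F'|\le4K^2(1+3\log K)$. For large $K$, this contradicts $F(e^3K^{-3})-F(K^{-3})\ge1$.

By duality, there is a signed measure $\nu$ of total variation one that annihilates these polynomials and has $\int\log\,d\nu\ge1$. Take $\vartheta\sim|\nu|$ and $\sigma=(d\nu/d|\nu|)(\vartheta)$. ∎

*Proof of Theorem 13.* **Construction.** Fix a smooth function $0\le\varphi_0\le1$, supported in the open unit cube and equal to one on a smaller cube $Q_0$. Choose a smooth probability density $\zeta$ and $\ell>0$ such that $\zeta$ and $\zeta'=\zeta(\cdot-\ell e_1)$ have disjoint supports in the interior of $Q_0$.

Choose a smooth $\varphi_1\ge-1$, supported in $Q_0$ and of integral zero, that equals $-1$ on the support of $\zeta$ and $0$ on that of $\zeta'$. Put

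$$\varphi^\vartheta=\varphi_0+(1-\vartheta)\varphi_1,\qquad\varphi_2(y)=\int_0^\ell\zeta(y-re_1)\,dr.$$

Then $\varphi_2$ is supported in the interior of $Q_0$ and $\partial_1\varphi_2=\zeta-\zeta'$. For $0<\vartheta\le1$, we have $\varphi^\vartheta\ge\vartheta$ on $Q_0$, and

$$-\int_{Q_0}\varphi_2\,\partial_1\log\varphi^\vartheta=\int_{Q_0}(\zeta-\zeta')\log\varphi^\vartheta=\log\vartheta.\tag{14}$$

Now let $w$ be a free small parameter. Place $m\asymp w^{-d}$ disjoint cubes of side $w$ in one half of $\mathcal X$. In cube $j$, with rescaled coordinate $y$, set

$$p=w^s\varphi^{\vartheta_j}(y),\qquad v_1=\epsilon\sigma_j\frac{\varphi_2(y)}{\varphi^{\vartheta_j}(y)},$$

where $\vartheta_j\in[\eta,1]$ and $\sigma_j=\pm1$. Set $v_1=0$ outside the copies of $Q_0$. Assign the remaining probability to a fixed smooth density in the other half of $\mathcal X$. Since $\varphi_1$ has integral zero, the probabilities of the cubes do not depend on the $\vartheta_j$ or $\sigma_j$.

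These laws belong to $\mathcal P(s,\beta,L)$ whenever $L\ge L_0$ and

$$\epsilon\le c\,w^\beta\eta^{\lceil\beta\rceil+1}.\tag{15}$$

By (14),

$$\Gamma=\epsilon w^{s+d-1}\sum_{j=1}^m\sigma_j\log\vartheta_j.\tag{16}$$

**First and second terms.** Take every $\vartheta_j=\eta=1/2$, and compare all signs positive with all signs negative. The targets differ by at least $c\epsilon w^{s-1}$. The Kullback–Leibler divergence between the two samples is at most $CNw^s\epsilon^2$. When this is bounded, Le Cam's two-point inequality gives $\mathcal R_N\ge c\epsilon w^{s-1}$.

A fixed $w$ and $\epsilon=cN^{-1/2}$ give the first term. The choice $w=N^{-1/(s+2\beta)}$ and $\epsilon=cw^\beta$ gives the second.

**Third term.** Let $K=\lceil\log N\rceil$, $\eta=K^{-3}$ and $w=N^{-1/(s+d)}$, and take equality in (15). Under the first prior, draw the pairs $(\vartheta_j,\sigma_j)$ independently as in Lemma 14. Under the second prior, reverse every sign.

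Within a cube, the density of one observation is

$$\tfrac12w^s\big(\varphi^\vartheta(y)+\epsilon\sigma\,(V\cdot e_1)\,\varphi_2(y)\big).$$

A product of at most $K$ such factors has the form $A(\vartheta)+\sigma B(\vartheta)$, where $B$ is a polynomial of degree at most $K$. Its mean is therefore the same under both priors. Thus the two mixture laws of the sample coincide on the event that no cube contains more than $K$ observations.

Each cube has probability at most $1/N$. This event therefore fails with probability at most $m/(K+1)!\to0$, and the total variation distance between the mixtures tends to zero.

Since $|\log\vartheta_j|\le3\log K$, Chebyshev's inequality shows that, with probability tending to one, the sum in (16) exceeds $m/2$ under the first prior and is below $-m/2$ under the second. The sign of an estimator is a test between the mixtures. It must therefore be wrong with probability at least $1/2-o(1)$ under one of them. Hence

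$$\mathcal R_N\ge c\epsilon w^{s-1}\ge c(\log N)^{-C}N^{-\frac{s+\beta-1}{s+d}}.$$

**Fourth term.** Fix a smooth density $p_0$ that is a positive constant on a subcube of $\mathcal X$, and place $m\asymp w^{-d}$ disjoint cubes of side $w$ there. In each of them, set

$$p_\pm=p_0\pm w^s(\partial_1\varphi_2)(y),\qquad v_1=cw^\beta(\partial_1^2\varphi_2)(y).$$

Elsewhere, set $p_\pm=p_0$ and $v_1=0$. For small $w$, both laws belong to $\mathcal P(s,\beta,L)$. Their targets differ by at least $cw^{s+\beta-1}$, and the divergence between the samples is at most $CNw^{2s}$. Le Cam's inequality with $w=N^{-1/(2s)}$ gives the last term. ∎
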